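\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}[section]

\title{Label Noise Tolerance of rSDNet: A Short Proof by Randomized Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained on corrupted labels is useful only if it still performs well on clean ones.
For rSDNet, a neural classifier trained with an $S$-divergence loss, Jana and Ghosh (2026) bounded the excess risk caused by uniform label noise.
Their proof rests on a two-sided estimate of the loss summed over all classes, with separate bounds for convex and concave powers.
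We prove the same theorem, with the same constant and for all admissible parameters, without an auxiliary lemma or this division into cases.
The idea is to let the network draw a label from its own output.
The reciprocal of the probability of that label is at least one, and its mean is the number of classes, whatever the network.
One use of Jensen's inequality then gives the bound.
The same random variable also identifies the best possible constant at noise levels below an explicit threshold.
\end{abstract}

\bigskip
\noindent\textbf{Keywords:} Uniform label noise; excess risk; $S$-divergences; randomized classifier; Jensen's inequality.

\section{Introduction}

Large training sets almost always contain wrong labels, and neural networks are flexible enough to learn them.
An inexpensive remedy is to replace the cross-entropy with a loss that reacts less strongly to such errors.
To justify a loss for this purpose, one asks how much worse the minimizer of the noisy risk can be, on clean data, than the minimizer of the clean risk.

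For the 0--1 loss under uniform noise, it is no worse at all \citep{angluin1988,manwani2013}.
\citet{ghosh2017robust} proved this for every symmetric multiclass loss, that is, every loss whose total over the possible labels is constant;
see \citet{paquin2026} for a recent way of constructing such losses.
\citet{zhang2018} bounded the excess risk of the generalized cross-entropy by bounding its total loss from both sides,
and \citet[Theorem~1]{englesson2021} stated this reduction for general losses.
The two bounds on the total loss must still be supplied for each new loss.

\citet{jana2026} introduced rSDNet, whose loss comes from the $S$-divergences (SD) of \citet{ghosh2017generalized};
the consistency of such classifiers has since been studied by \citet{majumdar2026}.
The main quantitative guarantee for rSDNet is the excess risk bound in Theorem~3.4 of \citet{jana2026}.
Its proof, the only one we know of, follows the route above.
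The total loss contains two power sums of the predicted probabilities.
These are estimated through four inequalities, an upper and a lower one for exponents on each side of one.
The estimates are assembled into a lemma (their Lemma~3.3), whose two ends are then subtracted in a comparison of the risks.

In this work, we give a direct proof of that theorem.
We draw a label $Z$ from the network output $\bm p$ and put $W=1/p_Z$.
The SD-loss then sees the observed label only through the event that $Z$ matches it, so noise acts on it as it does on the 0--1 loss.
What is left over consists of two moments of $W$.
Both have order below one, so both are controlled by the mean of $W$, which does not depend on the network.

The ingredients are classical.
It is folklore that the mean absolute error is proportional to the 0--1 loss of such a randomized prediction.
The reading of power sums as moments of $1/p_Z$, and the resulting bounds, belong to the theory of the diversity numbers of \citet{hill1973};
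see \citet[Section~4.3]{leinster2021}.
Our closing comparison of the two minimizers is that of \citet{ghosh2017robust} and \citet{zhang2018}.
Our contribution is to use a single random draw for both the effect of the noise and the estimate.

Section~\ref{SEC:setup} fixes the notation.
Section~\ref{SEC:theory} states the theorem, compares the two proofs and discusses the optimal constant.
Section~\ref{SEC:conclusion} concludes, and Appendix~\ref{APP:proofs} contains the proofs.

\section{The robust learning framework}\label{SEC:setup}

\subsection{Model setup and the rSDNet loss}

Let $\bm X$ be a random feature vector with label $Y\in\{1,\ldots,J\}$, where $J\ge2$.
For each parameter $\bm\theta\in\Theta$, a softmax network gives a measurable map $\bm x\mapsto\bm p(\bm x;\bm\theta)$
into the probability vectors with $J$ positive entries.
Nothing else is assumed about the network or the data.

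For tuning parameters $(\beta,\lambda)$, put $A=1+\lambda(1-\beta)$ and $B=\beta-\lambda(1-\beta)$, so that $A+B=1+\beta$.
The admissible set is $\mathcal T=\{(\beta,\lambda):0\le\beta\le1,\ A>0,\ B>0\}$.
With integer labels in place of one-hot vectors, the SD-loss of \citet{jana2026} reads
\begin{equation}\label{EQ:loss}
\ell(y,\bm p)=\frac1A\left(\sum_{j=1}^J p_j^{1+\beta}-c\,p_y^B\right)+\frac JB,
\qquad\mbox{where }~c=\frac{1+\beta}{B}.
\end{equation}

\subsection{Uniform label noise}

At noise level $\eta$, the observed label $\widetilde Y$ equals $Y$ with probability $1-\eta$
and takes each other value with probability $\eta/(J-1)$.
Writing $\mathbb I$ for the indicator function, this says that
\begin{equation}\label{EQ:noise}
P(\widetilde Y=j\mid\bm X,Y)=a\,\mathbb I(Y=j)+b,
\qquad\mbox{where }~b=\frac{\eta}{J-1},\quad a=1-Jb.
\end{equation}
Note that $a>0$ exactly when $\eta<1-1/J$. The clean and noisy risks are
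\[
R(\bm\theta)=E\big[\ell(Y,\bm p(\bm X;\bm\theta))\big],
\qquad
R^\eta(\bm\theta)=E\big[\ell(\widetilde Y,\bm p(\bm X;\bm\theta))\big].
\]
Given global minimizers $\bm\theta^*$ of $R$ and $\bm\theta^\eta$ of $R^\eta$,
the \textit{excess risk} is $R(\bm\theta^\eta)-R(\bm\theta^*)$.

\section{Theoretical guarantees}\label{SEC:theory}

\subsection{Tolerance against label noise}

The following is the theorem of Jana and Ghosh at full strength; its new proof is in Appendix~\ref{APP:main}.

\begin{theorem}[{\citealp[Theorem~3.4]{jana2026}}]\label{THM:main}
For every $(\beta,\lambda)\in\mathcal T$ and $0\le\eta<1-1/J$,
\begin{equation}\label{EQ:bound}
0\le R(\bm\theta^\eta)-R(\bm\theta^*)\le
M:=\frac{\eta}{J-1-J\eta}\,\frac1A\left(J-J^{1-\beta}+\frac{1+\beta}{B}\,\big|1-J^{1-B}\big|\right).
\end{equation}
\end{theorem}

\begin{remark}
The exponent $B$ in \eqref{EQ:loss} can lie on either side of one, where $p\mapsto p^B$ changes from concave to convex.
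This is why the earlier proof uses two pairs of power-sum bounds and carries a maximum and a minimum through its lemma.
Drawing a label from $\bm p$ turns the exponents $1+\beta$ and $B$ into the moment orders $-\beta$ and $1-B$.
These are below one on all of $\mathcal T$, so the single line \eqref{EQ:jensen} does the work of all four bounds,
which \citet{jana2026} quote without proof.
The draw also yields the usual relation between the two risks directly in the form \eqref{EQ:identity}, from which $M$ can be read off.
\qed
\end{remark}

\subsection{Optimality of the constant}

The next result is a by-product and is not used in proving Theorem~\ref{THM:main}.
It shows that the absolute value in \eqref{EQ:bound} can be replaced by a signed term,
and that nothing more can be gained below an explicit noise level. Define
\[
K=J-J^{1-\beta}+c\,(J^{1-B}-1),\qquad
\overline M=\frac{\eta}{J-1-J\eta}\,\frac KA,\qquad
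\eta_0=1-J^{-B}-\frac{1-J^{-\beta}}{c}.
\]
The proof is given in Appendix~\ref{APP:sharp}.

\begin{theorem}[Optimal constant]\label{THM:sharp}
Let $(\beta,\lambda)\in\mathcal T$ and $0\le\eta<1-1/J$. Then the excess risk is at most $\overline M$.
If also $\eta<\eta_0$, then $\overline M$ is the supremum of the excess risk over all data distributions and all models as in Section~\ref{SEC:setup}.
\end{theorem}

We have $\overline M=M$ when $B\le1$, and $\overline M<M$ when $B>1$ and $\eta>0$.
The threshold $\eta_0$ is always positive: $(1-J^{-r})/r$ decreases in $r>0$ and $B<1+\beta$,
so $c(1-J^{-B})>1-J^{-1-\beta}>1-J^{-\beta}$.
For example, $J=10$ and $(\beta,\lambda)=(0.1,-1)$ give $\eta_0\approx0.71$.

\section{Concluding remarks}\label{SEC:conclusion}

The label noise guarantee of rSDNet follows from two facts about one random variable, $W\ge1$ and $E[W]=J$.
The earlier proof was already elementary, and the saving lies in removing its lemma and its separate treatment of convex and concave powers.
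The best constant for $\eta\ge\eta_0$ is not determined here.
Our extremal examples use a model with only two predictors, so better bounds may also hold for particular architectures.

\appendix
\section{Proofs of the results}\label{APP:proofs}

We drop the constant $J/B$ from \eqref{EQ:loss}, since it affects neither the minimizers nor the excess risk.

\subsection{Proof of Theorem \ref{THM:main}}\label{APP:main}

Fix $\bm\theta$. Given $(\bm X,Y,\widetilde Y)$, draw a label $Z$ from $\bm p=\bm p(\bm X;\bm\theta)$, and put $W=1/p_Z\ge1$.
Averaging over $Z$ gives $E[W]=E[\sum_j p_j/p_j]=J$ and
\[
A\,R(\bm\theta)=E\big[W^{-\beta}-c\,W^{1-B}\,\mathbb I(Y=Z)\big].
\]
The same formula holds for $R^\eta$ with $\mathbb I(\widetilde Y=Z)$,
whose conditional mean given $(\bm X,Y,Z)$ is $a\,\mathbb I(Y=Z)+b$ by \eqref{EQ:noise}. Since $1-a=Jb$,
\begin{equation}\label{EQ:identity}
R^\eta(\bm\theta)-aR(\bm\theta)=\frac bA\Big(J\,E[W^{-\beta}]-c\,E[W^{1-B}]\Big).
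\end{equation}
For every $s<1$, the moment $E[W^s]$ lies between $1$ and $J^s$.
This is trivial for $s=0$. Otherwise $(w^s-1)/s$ is nonnegative and concave on $[1,\infty)$, and Jensen's inequality gives
\begin{equation}\label{EQ:jensen}
0\le\frac{E[W^s]-1}{s}\le\frac{J^s-1}{s}.
\end{equation}
So, as $\bm\theta$ varies, \eqref{EQ:identity} stays in a fixed interval of length
$\frac bA\big(J(1-J^{-\beta})+c\,|1-J^{1-B}|\big)=aM$. Hence
\[
0\le a\big[R(\bm\theta^\eta)-R(\bm\theta^*)\big]\le R^\eta(\bm\theta^\eta)-R^\eta(\bm\theta^*)+aM\le aM,
\]
where the outer inequalities hold because $\bm\theta^*$ and $\bm\theta^\eta$ are minimizers. Divide by $a>0$.
\qed

\subsection{Proof of Theorem \ref{THM:sharp}}\label{APP:sharp}

\textit{Upper bound.}
For $B\le1$ this is Theorem~\ref{THM:main}, so let $B>1$.
Then $0<A<\beta\le1$, $1<c<2\le J$, and $0<c(B-1)=1+\beta-c<\beta$.
The right side of \eqref{EQ:identity} is $\frac bA E[f(W)]$, where
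\[
f(w)=w^{-\beta}\big(J-c\,w^A\big),\qquad -f'(w)=w^{-1-\beta}\big(J\beta-c(B-1)\,w^A\big).
\]
For $w\ge1$ we have $f(w)\le w^{-\beta}(J-c)\le f(1)$.
Both factors of $-f'$ are decreasing, the first is positive, and the second is positive at $w=J$.
Thus $f'(w)\le f'(J)$ for $w\le J$ and $f'(w)\ge f'(J)$ for $w\ge J$, which gives $f(w)\ge f(J)+f'(J)(w-J)$.
Taking expectations, $f(J)\le E[f(W)]\le f(1)$.
Since $f(1)-f(J)=K$, the quantity \eqref{EQ:identity} stays in an interval of length $bK/A=a\overline M$,
and we conclude as in Appendix~\ref{APP:main}.

\medskip\noindent
\textit{Lower bound.}
We may assume $\overline M>0$.
Let $Y$ be independent of $\bm X$, with $P(Y=1)=\pi\in(0,1)$ and the other labels equally likely.
Consider the two constant predictions $\bm u=(1/J,\ldots,1/J)$ and $\bm e=(1,0,\ldots,0)$.
With $\pi_0=1-\eta_0=(1+K/c)/J$, equations \eqref{EQ:loss} and \eqref{EQ:noise} give
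\[
R(\bm u)-R(\bm e)=\frac cA(\pi-\pi_0),\qquad
R^\eta(\bm u)-R^\eta(\bm e)=\frac cA(a\pi+b-\pi_0).
\]
Put $\pi_1=(\pi_0-b)/a$. Then $\pi_1<1$, because $\pi_0<1-\eta=a+b$, and
\[
\frac cA(\pi_1-\pi_0)=\frac{cb\,(J\pi_0-1)}{aA}=\overline M>0.
\]
For $\pi_0<\pi<\pi_1$, the clean risk strictly prefers $\bm e$ and the noisy risk strictly prefers $\bm u$.
By continuity, both preferences persist when $\bm e$ is replaced by the softmax of $(t,0,\ldots,0)$ with $t$ large.
The model consisting of this prediction and $\bm u$ therefore has excess risk tending to $c(\pi-\pi_0)/A$ as $t\to\infty$.
Letting $\pi\uparrow\pi_1$ gives $\overline M$.
\qed

\end{document}
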